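# Ties Make Adversarial AUC Optimization Consistent: Clean Regret Bounds Survive the Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial AUC training minimizes a surrogate loss under attack, in the hope of reaching the best AUC that can be defended. We determine when this succeeds. On its own, it does not. For any two classes with the same compact support in $\mathbb R^d$ and any positive attack radius, every continuous training objective is inconsistent. The obstruction is that optimal robust rankings contain ties.

One isotonic regression on the attacked scores removes the obstruction. We prove that, after this step, every regret bound of the attack-free theory holds under attack with the same constants. The result covers all monotone convex surrogates, including pairwise and listwise ones, all monotone ROC metrics, and arbitrary Borel perturbation models. In particular, accuracy-based adversarial training becomes consistent for adversarial AUC. So does the coupled square loss of AdAUC, with unconstrained scores and no concavity assumption. We also compute exactly how much AUC can be lost when the isotonic step is omitted.

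## 1. Introduction

On long-tail data, AUC is a more informative metric than accuracy. Hou et al. (2022) therefore proposed AdAUC, which trains a scoring function on a pairwise square loss while every example is perturbed. Their analysis bounds a gradient norm of the surrogate. It leaves open whether minimizing the surrogate gives a good adversarial AUC.

There is reason for doubt. In their CIFAR-100-LT experiments, all six models have AUC below $1/2$ under PGD-20, whereas a constant score has AUC exactly $1/2$ under any attack. They also asked whether accuracy-based training can make AUC robust, and suggested that it might not. Both issues are part of one question:

*Which training objectives lead to the optimal adversarial AUC, and at what rate?*

Without an attacker, this is the subject of a large theory of surrogate regret bounds. Those proofs compare a score with the class posterior at each input. Under attack, the inputs themselves depend on the score, so the proofs do not apply. Our contributions are as follows.

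First, we show that no continuous objective is consistent for adversarial AUC (Theorem 1). This differs from adversarial classification, where consistent continuous losses exist.

Second, as our main result, we show that every adversarial ranking problem has a *clean twin* (Theorem 2). The twin is a problem without an attacker that has the same optimal ROC curve and the same optimal surrogate values. Every scorer, once its scores are pooled by isotonic regression, performs at least as well as some scorer on the twin whose surrogate loss is no larger. Hence all clean regret bounds transfer unchanged.

Third, we derive an algorithm with explicit guarantees for cross-entropy, for pairwise logistic and exponential losses, and for the non-monotone AdAUC loss (Theorem 3).

Finally, we quantify the role of ties. Without pooling, the worst limiting loss of AUC is exactly half the tie probability of the optimal scorer (Theorem 4). If ties count as errors, computing the optimum changes from polynomial time to NP-hard (Proposition 1).

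## 2. Related Work

### 2.1 AUC Optimization

Clean regret bounds are known for pairwise losses (Clémençon et al., 2008; Gao & Zhou, 2015) and instance-wise losses (Kotłowski et al., 2011; Agarwal, 2014). Fawcett & Niculescu-Mizil (2007) showed that isotonic regression produces the ROC convex hull, and Menon et al. (2012) combined it with ranking losses to estimate probabilities.

In the adversarial setting, Hou et al. (2022) build on the saddle-point form of Ying et al. (2016). Yang et al. (2023) study attacks that act directly on the score. We know of no earlier consistency theorem for adversarial AUC.

### 2.2 Adversarial Training

Adversarial consistency has been studied for classification (Bao et al., 2020; Awasthi et al., 2021). Convex margin losses are inconsistent (Meunier et al., 2022), and Frank & Niles-Weed (2023) characterize the consistent losses. Frank (2025) proves surrogate risk bounds, which for convex losses require conditions on the distribution.

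The closest result is due to Li & Telgarsky (2023). They bound the adversarial classification regret at the best threshold by a power of the regret of a convex margin loss. Theorem 2 transfers arbitrary clean bounds, controls the whole ROC curve, and allows losses that do not decompose over examples.

A single statistic that is robustly optimal for all priors goes back to Huber & Strassen (1973). Related capacity and submodularity arguments appear in Pydi & Jog (2021), Bungert et al. (2023), and Li & Telgarsky (2023). Frank & Niles-Weed (2024) identify the optimal adversarial values of margin losses with clean ones. Thus Theorem 2(a) and the margin-loss case of Theorem 2(b) are essentially known. The new parts are (b) for general surrogates and (c), which treats every suboptimal scorer using Blackwell's (1953) comparison of experiments.

## 3. Preliminaries

### 3.1 AUC Optimization Problem

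Let $S=(S^+,S^-)$ be independent bounded random variables, the scores of a positive and a negative example. A *test* is a Borel map $\varphi:\mathbb R\to[0,1]$, with operating point $(\mathbb E\varphi(S^-),\mathbb E\varphi(S^+))$. A *threshold test* equals $0$ below some $t$, equals $1$ above $t$, and takes any value at $t$.

The *ROC region* $K(S)$ consists of the points of $[0,1]^2$ weakly below and to the right of the operating point of some threshold test. Its area is

$$\mathsf{AUC}(S)=\Pr(S^+>S^-)+\tfrac12\Pr(S^+=S^-).$$

A *ranking metric* is any real function $M$ of the ROC region that is nondecreasing under inclusion. Examples are AUC, partial AUC, the area under the precision-recall curve, and cost-sensitive accuracy at the best threshold.

Write $S\preceq T$ if $T^+$ is stochastically at least $S^+$ and $T^-$ is stochastically at most $S^-$. This implies $K(S)\subseteq K(T)$.

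**Definition 1.** A *surrogate* is a real function $L$ of the laws of $S^+$ and $S^-$ such that $S\preceq T$ implies $L(T)\le L(S)$. It is *admissible* if at least one of the following holds:

- It is convex and sup-norm continuous as a function of the random variables $(S^+,S^-)$.
- It is instance-wise: $L(S)=\mathbb E\ell_+(S^+)+\mathbb E\ell_-(S^-)$, with $\ell_+$ nonincreasing and $\ell_-$ nondecreasing.

The first class contains $\mathbb E\ell(S^+-S^-)$ for every convex nonincreasing $\ell:\mathbb R\to\mathbb R$, as well as listwise softmax losses. The second requires no convexity.

### 3.2 Adversarial Training Framework

A *problem* consists of class distributions $P^+,P^-$ on a Polish space $\mathcal X$ and perturbation sets $U(x)\ni x$ with Borel graph. It is *clean* if $U(x)=\{x\}$. A *ball attack* has $\mathcal X=\mathbb R^d$ and $U(x)=\{z:\|z-x\|\le\epsilon\}$, for any norm and any $\epsilon>0$.

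A *scorer* is a bounded Borel function $h$. Put $\underline h(x)=\inf_{U(x)}h$ and $\overline h(x)=\sup_{U(x)}h$. These functions are universally measurable. For independent $X^\pm\sim P^\pm$, the attacked scores are

$$S_h=\big(\underline h(X^+),\ \overline h(X^-)\big).$$

We write $K(h)$, $\mathsf{AUC}(h)$, $M(h)$ and $L(h)$ for the values at $S_h$. A star denotes the optimum over all scorers. An objective $L$ is *consistent* on a problem if $L(h_n)\to L^*$ implies $\mathsf{AUC}(h_n)\to\mathsf{AUC}^*$.

An *attack* is a pair of universally measurable maps $T^\pm$ with $T^\pm(x)\in U(x)$. By the Jankov–von Neumann selection theorem, attacks approximate $S_h$ uniformly. So for a continuous surrogate, $L(h)$ is the worst loss over attacks.

The square loss is not monotone, and its attack remains coupled across examples:

$$L_{\rm sq}(h)=\sup_{T^+,T^-}\mathbb E\big(1-h(T^+(X^+))+h(T^-(X^-))\big)^2 .$$

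This is the AdAUC objective, without its regularizer and without confining scores to $[0,1]$.

## 4. Methodology

All proofs not given here are in Appendix A.

### 4.1 Reformulation of Optimization Problem

We first show that changing the loss cannot give consistency.

**Theorem 1.** *Consider a ball attack, and let*

$$\beta=\operatorname*{ess\,inf}_{x\sim P^+}P^-\{x':\|x-x'\|<2\epsilon\}.$$

*Every scorer $h$ that is constant on no nonempty open set satisfies*

$$\mathsf{AUC}(h)\le\mathsf{AUC}^*-\beta^2/2 .$$

*If $\beta>0$, no objective that is sup-norm continuous in $h$ is consistent. Moreover, $\beta>0$ whenever $\operatorname{supp}P^+$ is compact and lies in the open $2\epsilon$-neighborhood of $\operatorname{supp}P^-$.*

**Remark 1.** The inequality applies to every nonconstant real-analytic scorer, and hence to sigmoid and tanh networks of any size.

The remedy is to create ties. For a pair $S$ with laws $\mu^\pm$, let $\mu=(\mu^++\mu^-)/2$. Define its *posterior* $\eta$ by $d\mu^+=2\eta\,d\mu$.

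**Definition 2.** The *pooling map* $\rho$ of $S$ minimizes $\int(\eta-\rho)^2d\mu$ over nondecreasing maps $\mathbb R\to[0,1]$. The *pooled scorer* is $h^\sharp=\rho\circ h$, where $\rho$ is the pooling map of the attacked scores $S_h$.

A minimizer exists by Helly's selection theorem. Below, a subscript $Q$ denotes evaluation on a clean problem $Q$.

**Theorem 2 (Clean twin).** *For every problem there are a scorer $h^*:\mathcal X\to[0,1]$ and a clean problem $Q$ with the following properties.*

*(a) The region $K^*=K(h^*)$ contains $K(h)$ for every scorer $h$. It is also the largest ROC region on $Q$.*

*(b) Every admissible surrogate satisfies $L^*=L_Q^*$. The infimum $L^*$ is approached by nondecreasing transforms of $h^*$.*

*(c) For every scorer $h$ there is a scorer $g$ on $Q$ such that*

$$K_Q(g)=\operatorname{conv}K(h)\subseteq K(h^\sharp),\qquad L_Q(g)\le L(h)\ \text{ for every surrogate }L .$$

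**Corollary 1 (Transfer).** *Let $L$ be admissible, $M$ a ranking metric, and $\Gamma$ nondecreasing. Suppose that all scorers $g$ on the twin satisfy*

$$M_Q^*-M_Q(g)\le\Gamma\big(L_Q(g)-L_Q^*\big).$$

*Then, under attack, all scorers $h$ satisfy*

$$M^*-M(h^\sharp)\le\Gamma\big(L(h)-L^*\big).$$

*Likewise, if $L$ is consistent on the twin, then $L(h_n)\to L^*$ implies $\mathsf{AUC}(h_n^\sharp)\to\mathsf{AUC}^*$.*

*Proof.* Take $g$ from (c). Parts (a) and (b) give $M^*-M(h^\sharp)\le M_Q^*-M_Q(g)$ and $L_Q(g)-L_Q^*\le L(h)-L^*$. ∎

**Remark 2.** The transfer is exact. Clean problems are special cases of adversarial ones, and pooling leaves the convex region $K_Q(g)$ unchanged. So the best distribution-free bound for pooled scorers is *the same function* with and without an attacker. Faster rates under noise conditions also transfer when the twin satisfies those conditions.

**Remark 3.** The proof gives two further statements.

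- The scorers may be restricted to those whose sets $\{h>t\}$ lie in a given family of Borel sets. The family must contain $\emptyset$ and $\mathcal X$ and be closed under countable unions and intersections. Examples are all Borel functions of frozen features, and all monotone Borel combinations of given models.
- In (c), $S_h$ may be replaced by bounded certified scores $S^+\le\underline h(X^+)$ and $S^-\ge\overline h(X^-)$, in both the loss and the pooling map. Thus the transfer also applies to certified training, where exact attacks are unavailable.

### 4.2 Training Strategy

Theorem 2 allows the training stage to stay as it is. Only one monotone function of one variable must be learned afterwards.

**Algorithm 1: Adversarial training with pooling**

1. Train a scorer $h$ on an adversarial objective.
2. On held-out data, compute $\underline h$ for $m^+$ positives and $\overline h$ for $m^-$ negatives.
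3. Run isotonic regression of the labels on these scores, with weight $1/m^\pm$ for class $\pm$. Extend the fit to a nondecreasing step function $\hat\rho$.
4. Return $\hat h=\hat\rho\circ h$.

Step 3 needs one sort and one pass of the pool-adjacent-violators algorithm. It has no tuning parameter.

### 4.3 Consistency Analysis

**Theorem 3.** *Consider any problem, and let $L$ and $\kappa$ be as follows.*

| Objective $L$ | $\kappa$ |
|---|---|
| Cross-entropy $w\,\mathbb E\log(1+e^{-S^+})+(1-w)\,\mathbb E\log(1+e^{S^-})$, with $0<w<1$ | $\frac1{2w(1-w)}$ |
| Pairwise logistic $\mathbb E\log(1+e^{S^--S^+})$ or exponential $\mathbb E e^{S^--S^+}$ | $\sqrt2$ |
| Coupled square loss $L_{\rm sq}$ | $2$ |

*For every scorer $h$, with probability at least $1-\delta$ over the held-out data,*

$$\mathsf{AUC}^*-\mathsf{AUC}(\hat h)\le\kappa\sqrt{L(h)-L^*}+\sqrt{\frac{2\log(4/\delta)}{m^+}}+\sqrt{\frac{2\log(4/\delta)}{m^-}} .$$

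**Remark 4.** This answers the question of Hou et al. about accuracy-based training. After pooling, class-balanced cross-entropy obeys the same bound as the pairwise square loss, whatever the class imbalance.

**Corollary 2.** *Consider a ball attack with all perturbed examples in a compact set $Z$. Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ be compact subsets of $C(Z)$ with dense union, such as networks with growing bounds on width and weights. In Step 1, minimize over $\mathcal H_k$ the empirical version of an objective in the first two rows. If all class sample sizes tend to infinity and $k\to\infty$ slowly enough, then $\mathsf{AUC}(\hat h)\to\mathsf{AUC}^*$ in probability.*

We next determine the cost of omitting the pooling step. Let $C=S_{h^*}$ for the scorer constructed in Lemma 2, and put $\tau=\Pr(C^+=C^-)$. Geometrically, $\tau$ is the sum of width times height over the maximal straight segments of the optimal ROC curve.

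**Theorem 4.** *Consider a ball attack and absolutely continuous $P^\pm$. Let $L$ be $L_{\rm sq}$, or any sup-norm continuous admissible surrogate that is consistent on all clean problems. Then*

$$\min_{(h_n):\,L(h_n)\to L^*}\ \liminf_{n\to\infty}\mathsf{AUC}(h_n)=\mathsf{AUC}^*-\frac\tau2 .$$

*In particular, $L$ is consistent on the problem if and only if $\tau=0$.*

**Remark 5.** The loss $\tau/2$ does not depend on the surrogate. Since $\tau/2\le1-\mathsf{AUC}^*$, omitting the pooling step at most doubles the limiting ranking error. The factor two is attained when $P^+=P^-$.

One could instead count ties as errors. This at most doubles the ranking error of any scorer, so Algorithm 1 stays within a factor two of the optimum in the limit. Exact optimization, however, becomes hard.

**Proposition 1.** *For a finite dataset under an $\ell_\infty$ attack, with the dimension part of the input, $\mathsf{AUC}^*$ is computable in polynomial time. Computing $\max_h\Pr(S_h^+>S_h^-)$ is NP-hard.*

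## 5. Conclusion

Adversarial AUC optimization needs ties that no continuous objective can enforce. Once isotonic regression on attacked scores supplies them, the surrogate regret theory of admissible losses coincides with the clean one. The results concern two classes. They convert surrogate regret into ranking regret, and do not assert that gradient methods make the surrogate regret of a given network small.

## References

- Agarwal, S. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.
- Awasthi, P., Frank, N., Mao, A., Mohri, M., Zhong, Y. Calibration and consistency of adversarial surrogate losses. *NeurIPS*, 2021.
- Bao, H., Scott, C., Sugiyama, M. Calibrated surrogate losses for adversarially robust classification. *COLT*, 2020.
- Bartlett, P., Jordan, M., McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.
- Bhagoji, A., Cullina, D., Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
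- Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- Bungert, L., García Trillos, N., Murray, R. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- Clémençon, S., Lugosi, G., Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
- Fawcett, T., Niculescu-Mizil, A. PAV and the ROC convex hull. *Machine Learning*, 2007.
- Frank, N. Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348, 2025.
- Frank, N., Niles-Weed, J. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.
- Frank, N., Niles-Weed, J. Existence and minimax theorems for adversarial surrogate risks in binary classification. *JMLR*, 2024.
- Gao, W., Zhou, Z.-H. On the consistency of AUC pairwise optimization. *IJCAI*, 2015.
- Garey, M., Johnson, D., Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.
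- Hou, W., Xu, Q., Yang, Z., Bao, S., He, Y., Huang, Q. AdAUC: End-to-end adversarial AUC optimization against long-tail problems. *ICML*, 2022.
- Huber, P., Strassen, V. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.
- Kotłowski, W., Dembczyński, K., Hüllermeier, E. Bipartite ranking through minimization of univariate loss. *ICML*, 2011.
- Lawler, E. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.*, 1978.
- Li, J., Telgarsky, M. On achieving optimal adversarial test error. *ICLR*, 2023.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- Menon, A., Jiang, X., Vembu, S., Elkan, C., Ohno-Machado, L. Predicting accurate probabilities with a ranking loss. *ICML*, 2012.
- Meunier, L., Ettedgui, R., Pinot, R., Chevaleyre, Y., Atif, J. Towards consistency in adversarial classification. *NeurIPS*, 2022.
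- Pydi, M., Jog, V. The many faces of adversarial risk. *NeurIPS*, 2021.
- Yang, Z., et al. Revisiting AUC-oriented adversarial training with loss-agnostic perturbations. *IEEE TPAMI*, 2023.
- Ying, Y., Wen, L., Lyu, S. Stochastic online AUC maximization. *NeurIPS*, 2016.

## A. Proofs of Main Results

### A.1 Technical Lemmas

A *ray* is a set $(t,\infty)$ or $[t,\infty)$. We write $\gamma(S)=(\gamma(S^+),\gamma(S^-))$. For bounded nondecreasing $\gamma$,

$$\gamma(S_h)\preceq S_{\gamma\circ h}. \tag{1}$$

We use two classical facts.

**Neyman–Pearson.** Suppose that $S$ has a nondecreasing posterior. Given a test $\varphi'$, choose a threshold test $\varphi$, with threshold $t$, such that $\int\varphi\,d\mu=\int\varphi'd\mu$. Then $\int(\varphi-\varphi')(\eta-\eta(t))\,d\mu\ge0$. So $\varphi$ has at least the true positive rate and at most the false positive rate of $\varphi'$. In particular, $K(S)$ is a compact convex set containing all operating points.

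**Blackwell's theorem** (1953). Consider two pairs of probability measures on standard Borel spaces. Suppose that for every test of the second pair, some test of the first has no larger error of either kind. Then one Markov kernel maps the first pair to the second.

**Lemma 1.** *Let $\rho$ be the pooling map of $S$, and let $\tilde S$ have laws $2\rho\,d\mu$ and $2(1-\rho)\,d\mu$. Then $S\preceq\tilde S$ and*

$$K(\tilde S)=K(\rho(S))=\operatorname{conv}K(S).$$

*Moreover, $K(\gamma(S))\subseteq\operatorname{conv}K(S)$ for every nondecreasing $\gamma$.*

*Proof.* Clipping to $[0,1]$ cannot increase the distance to $\eta$, so $\rho$ is optimal among all bounded nondecreasing maps. For bounded nondecreasing $f$, the map $\rho+tf$ is feasible when $t\ge0$. For Lipschitz $\psi$, the map $\rho+t\psi(\rho)$ is feasible for small $t$ of either sign. Differentiating at $t=0$ gives

$$\int f\,(\eta-\rho)\,d\mu\le0,\qquad\int\psi(\rho)(\eta-\rho)\,d\mu=0 .$$

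The equality shows that the laws of $\tilde S$ are probability measures, and that $\rho(S)$ and $\rho(\tilde S)$ have the same laws. The inequality shows that $S\preceq\tilde S$.

The posterior of $\tilde S$ is $\rho$. Threshold tests of $\tilde S$ and of $\rho(\tilde S)$ both maximize $\int\varphi\rho\,d\mu$ for a given value of $\int\varphi\,d\mu$. Hence $K(\tilde S)=K(\rho(\tilde S))=K(\rho(S))$. This region is convex by Neyman–Pearson, and it contains $K(S)$.

Conversely, a threshold test of $\gamma(S)$ is a convex combination of two indicators of rays, applied to $S$. So $K(\gamma(S))\subseteq\operatorname{conv}K(S)$. Taking $\gamma=\rho$ finishes the proof. ∎

**Lemma 2.** *There is a scorer $h^*:\mathcal X\to[0,1]$ whose attacked scores $C$ have these properties.*

*(i) The posterior of $C$ is $\eta(c)=c$.*

*(ii) $K(h)\subseteq K(C)$ for every scorer $h$.*

*(iii) $S_{\gamma\circ h^*}=\gamma(C)$ almost surely, for every bounded nondecreasing $\gamma$.*

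*Proof.* For a Borel set $A$ and $c\in[0,1]$, define

$$F(A)=P^-\{x:U(x)\cap A\ne\emptyset\},\qquad N(A)=P^+\{x:U(x)\not\subseteq A\}.$$

Put $R_c=cF+(1-c)N$ and $R_c^*=\inf_AR_c(A)$. Both are $1$-Lipschitz in $c$.

*Minimizers exist.* Checking the indicators at each $x$ gives

$$R_c(A\cup B)+R_c(A\cap B)\le R_c(A)+R_c(B). \tag{2}$$

If $A_n\uparrow A$, then $F(A_n)\to F(A)$ and $N(A)\le N(A_n)$. If $A_n\downarrow A$, the roles of $F$ and $N$ are exchanged. In both cases,

$$R_c(A)\le\lim_n R_c(A_n). \tag{3}$$

Choose $A_n$ with $R_c(A_n)\le R_c^*+2^{-n}$. By (2) and (3), the set $B_m=\bigcap_{n>m}A_n$ satisfies $R_c(B_m)\le R_c^*+2^{-m}$. By (3) again, $\bigcup_mB_m$ is a minimizer.

*Minimizers can be nested.* Let $A$ minimize $R_c$ and $A'$ minimize $R_{c'}$, where $c<c'$. Since $F$ increases and $N$ decreases with the set,

$$R_c(A\cup A')-R_c(A)\le R_c(A')-R_c(A\cap A')\le R_{c'}(A')-R_{c'}(A\cap A')\le0 .$$

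Choose a minimizer for each rational $c\in(0,1)$. Let $A_c$ be the union of those chosen for rational $c'\ge c$. By the last display and (3), $A_c$ still minimizes $R_c$.

Set $h^*(z)=\sup\{c:z\in A_c\}$, with $\sup\emptyset=0$. For any $c\in(0,1)$, the set $\{h^*>c\}$ is the increasing union of $A_{c_n}$ over rationals $c_n\downarrow c$. It therefore minimizes $R_c$.

*Proof of (i).* For every scorer $h$ and ray $J$,

$$F(h^{-1}J)\le\Pr(S_h^-\in J),\qquad N(h^{-1}J)\le\Pr(S_h^+\notin J). \tag{4}$$

Both inequalities come from inclusions of events. Equality holds if the endpoint of $J$ is not an atom of either score. Consequently,

$$c\Pr(S_h^-\in J)+(1-c)\Pr(S_h^+\notin J)\ge R_c^* . \tag{5}$$

Now take $h=h^*$, and let $\mu,\eta$ belong to $C$. The left side of (5) is $1-c+2\int_J(c-\eta)\,d\mu$. When $c\in(0,1)$ is not an atom of $\mu$, the ray $(c,\infty)$ attains equality.

Comparing this ray with others shows that $\int_I(\eta-c)\,d\mu$ is nonnegative for $I=(c,t]$ and nonpositive for $I=(t,c]$. Partition $[0,1]$ at non-atoms. On each cell of positive mass, the average of $\eta$ then lies between the endpoints. Letting the mesh tend to zero proves (i).

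*Proof of (ii).* By (i), $K(C)$ is convex. The minimum of $cu+(1-c)(1-v)$ over $(u,v)\in K(C)$ equals $R_c^*$ at non-atoms, and hence for all $c\in[0,1]$ by continuity. These supporting lines determine $K(C)$ within the unit square. So (5) gives (ii).

*Proof of (iii).* By (i), either ray with endpoint $c\in(0,1)$ attains equality in (5) for $h^*$. Both inequalities in (4) must then be equalities. This also holds for all other rays, since $\Pr(C^+=0)=\Pr(C^-=1)=0$. The events in (4) therefore agree almost surely. Apply this to the sets $\{\gamma>t\}$ for all rational $t$. ∎

### A.2 Proof of Theorem 1

Suppose $\|x-x'\|<2\epsilon$. The two balls share an open set on which $h$ is not constant, so $\underline h(x)<\overline h(x')$. Thus $\Pr(S_h^->\underline h(x))\ge\beta$ for $P^+$-almost every $x$.

It follows that every threshold test with a nonzero true positive rate has false positive rate at least $\beta$. So $K(h)$ has no area to the left of $\beta$. By Lemma 2, the optimal region contains $K(h)$. Being convex, it also contains the triangle below the diagonal. Its area is therefore larger by at least $\beta^2/2$.

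Any scorer $h$ is the uniform limit, as $t\downarrow0$, of $t\lfloor h/t\rfloor+\frac t2\mathbf 1_{\mathbb Q^d}$. These scorers are constant on no open set. Hence every continuous objective has a minimizing sequence to which the gap applies.

Finally, $x\mapsto P^-\{x':\|x-x'\|<2\epsilon\}$ is lower semicontinuous. Under the support condition it is positive on the compact set $\operatorname{supp}P^+$, so $\beta>0$. ∎

### A.3 Proof of Theorem 2

Take $h^*$ and $C$ from Lemma 2. Define the twin on $[0,1]^2$, with points $(c,u)$, by

$$Q^\pm=\operatorname{law}(C^\pm)\otimes\operatorname{Unif}[0,1].$$

**(a)** The first claim is Lemma 2(ii). Averaging over $u$ turns any test on $Q$ into a test of $C$, whose operating point lies in $K(C)$ by Neyman–Pearson. The scorer $(c,u)\mapsto c$ attains this region.

**(c)** Apply Lemma 1 to $S_h$. Since $K(C)$ is convex,

$$K(\tilde S)=\operatorname{conv}K(h)\subseteq K(C).$$

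The posterior of $\tilde S$ is nondecreasing, so all its operating points lie in $K(\tilde S)$. Blackwell's theorem therefore gives a Markov kernel sending $\operatorname{law}(C^\pm)$ to $\operatorname{law}(\tilde S^\pm)$. We take its target to be a compact interval supporting both laws.

Let $g(c,\cdot)$ be the quantile function of this kernel at $c$. The scores of $g$ on $Q$ have the laws of $\tilde S$. Hence $K_Q(g)=\operatorname{conv}K(h)$, and $L_Q(g)=L(\tilde S)\le L(S_h)$ for every surrogate. Lemma 1 and (1) give $\operatorname{conv}K(h)=K(\rho(S_h))\subseteq K(h^\sharp)$.

**(b)** Part (c) gives $L_Q^*\le L^*$. For the reverse inequality, let $g$ be any scorer on $Q$. We construct a bounded nondecreasing $\gamma$ with $L(\gamma(C))\le L_Q(g)$.

Let $\bar Q=(Q^++Q^-)/2$, and let $\mu$ be its first marginal. Let $q$ be the quantile function of $g$ under $\bar Q$, extended boundedly and monotonically to $[0,1]$. Define

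$$G(c,u)=q\big(\mu([0,c))+u\,\mu(\{c\})\big).$$

The argument of $q$ is uniform under $\bar Q$, so $G$ and $g$ have the same law under $\bar Q$.

The function $G$ is nondecreasing in the lexicographic order. After averaging over $u$, the indicator of $\{G>t\}$ is thus a threshold test of $C$ with the same total mass as $\{g>t\}$. By Neyman–Pearson, for all $t$,

$$Q^+(G>t)\ge Q^+(g>t),\qquad Q^-(G>t)\le Q^-(g>t).$$

Therefore $L_Q(G)\le L_Q(g)$. It remains to remove the dependence on $u$.

If $L$ is instance-wise, then $L_Q(G)=\int_0^1L(G(C,u))\,du$. Some $\gamma=G(\cdot,u)$ does at least as well as this average.

If $L$ is convex, consider the $k$ scorers $G(c,\,u+j/k\bmod1)$ for $0\le j<k$. They have the same class-wise laws as $G$, so their average has loss at most $L_Q(G)$. This average is a Riemann sum of a bounded monotone function. It converges uniformly to $\gamma(c)=\int_0^1G(c,u)\,du$, and continuity gives $L(\gamma(C))\le L_Q(G)$.

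In both cases, Lemma 2(iii) yields $L(\gamma\circ h^*)=L(\gamma(C))\le L_Q(g)$. ∎

### A.4 Proof of Theorem 3

Let $g$ be the scorer from Theorem 2(c). We first prove

$$\mathsf{AUC}^*-\mathsf{AUC}_Q(g)\le\kappa\sqrt{L(h)-L^*}. \tag{6}$$

For the first two rows, Theorem 2 reduces this to a clean bound. We recall the standard derivations (Clémençon et al., 2008; Agarwal, 2014).

**Cross-entropy.** Draw two independent points from $wQ^++(1-w)Q^-$, with primes marking the second. Let $\eta_w$ be the posterior for this mixture. Every scorer $f$ satisfies

$$\mathsf{AUC}_Q(f)=\frac12+\frac{\mathbb E[(\eta_w-\eta_w')\operatorname{sign}(f-f')]}{4w(1-w)} .$$

Put $e=f-\eta_w$. When the signs of $f-f'$ and $\eta_w-\eta_w'$ differ, we have $|\eta_w-\eta'_w|\le|e-e'|$. Therefore

$$\mathsf{AUC}^*-\mathsf{AUC}_Q(f)\le\frac{\mathbb E|e-e'|}{2w(1-w)}\le\frac{\sqrt{2\,\mathbb Ee^2}}{2w(1-w)} . \tag{7}$$

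For $f=1/(1+\exp(-g))$, Pinsker's inequality gives $2\,\mathbb Ee^2\le L_Q(g)-L_Q^*$. This proves (6).

**Pairwise losses.** Consider the balanced classification problem of $Q^+\otimes Q^-$ against $Q^-\otimes Q^+$. The predictor $g-g'$ has error $1-\mathsf{AUC}_Q(g)$, with random tie-breaking, and margin risk $L_Q(g)$.

The true log-odds are $\lambda-\lambda'$, where $\lambda=\log\frac c{1-c}$. Truncate $\lambda$ for the logistic loss, or $\lambda/2$ for the exponential loss. Dominated convergence then shows that score differences approach the Bayes margin risk. For both losses, the excess classification error is at most the square root of twice the excess margin risk (Bartlett et al., 2006). This proves (6).

**Coupled square loss.** For scores in $[0,1]$, let $B(S)=\mathbb E(1-S^+)^2+\mathbb E(S^-)^2$, and put $b=B(C)$. Lemma 2(i) gives

$$b=\mathbb E(1-C^+)=\mathbb EC^-=2\int c(1-c)\,d\mu\le\tfrac12 .$$

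*Step 1: $L_{\rm sq}^*\le b/(1-b)$.* Fix any attack, and put

$$u=1-h^*(T^+(X^+))\in[0,1-C^+],\qquad v=h^*(T^-(X^-))\in[0,C^-].$$

Let $x=b-\mathbb Eu$ and $y=b-\mathbb Ev$. For $0\le s\le t$ we have $s^2\le t^2-(t-s)^2$. With Jensen's inequality, this gives $\mathbb Eu^2+\mathbb Ev^2\le b-x^2-y^2$. By independence,

$$\mathbb E(u+v-b)^2=\mathbb Eu^2+\mathbb Ev^2+2xy-b^2\le b(1-b)-(x-y)^2 .$$

The loss of $h^*/(1-b)$ under this attack is $\mathbb E(u+v-b)^2/(1-b)^2$, which is at most $b/(1-b)$.

*Step 2: for every $h$, some nondecreasing $\gamma:\mathbb R\to[0,1]$ satisfies*

$$B(\gamma(S_h))\le\frac{L_{\rm sq}(h)}{1+L_{\rm sq}(h)} . \tag{8}$$

Let $a=\mathbb ES_h^+-\mathbb ES_h^-$ and $V=\operatorname{Var}S_h^++\operatorname{Var}S_h^-$. Since attacks approximate $S_h$, we have $L_{\rm sq}(h)\ge V+(1-a)^2$.

If $a\le0$, then $L_{\rm sq}(h)\ge1$ and $\gamma\equiv1/2$ works. Otherwise,

$$L_{\rm sq}(h)\ge\min_t\{t^2V+(1-ta)^2\}=\frac V{V+a^2}.$$

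Take the affine map of slope $t=a/(2V+a^2)$ that sends the two class means to $(1\pm ta)/2$. Let $\gamma$ be its clipping to $[0,1]$. Then

$$B(\gamma(S_h))\le t^2V+\tfrac12(1-ta)^2=\frac V{2V+a^2},$$

which proves (8).

*Step 3.* Since $S_h\preceq\tilde S$, we have $B_Q(\gamma\circ g)\le B(\gamma(S_h))$. Moreover, $B_Q(f)-b=2\,\mathbb E_{\bar Q}(f-c)^2$ for every $[0,1]$-valued $f$. Steps 1 and 2 give

$$2\,\mathbb E_{\bar Q}(\gamma\circ g-c)^2\le\frac{L_{\rm sq}(h)}{1+L_{\rm sq}(h)}-b\le L_{\rm sq}(h)-L_{\rm sq}^* .$$

The region $K_Q(g)$ is convex, so Lemma 1 gives $\mathsf{AUC}_Q(g)\ge\mathsf{AUC}_Q(\gamma\circ g)$. Now (7) with $w=1/2$ proves (6).

The last display also shows $L_{\rm sq}(h)\ge b/(1-b)$ for all $h$. Thus $h^*/(1-b)$ minimizes $L_{\rm sq}$.

**Held-out data.** Put $e_\pm=\sqrt{\log(4/\delta)/(2m^\pm)}$ and $e=e_++e_-$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$, both empirical distribution functions are uniformly within $e_\pm$ of the true ones. Let $\hat S$ have the empirical laws.

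For nondecreasing $\gamma$, the AUC integrand of $\gamma(S)$ takes values in $[0,1]$ and is monotone in each score. Replacing one law at a time gives $|\mathsf{AUC}(\gamma(\hat S))-\mathsf{AUC}(\gamma(S_h))|\le e$, simultaneously for all such $\gamma$.

The map $\hat\rho$ is the pooling map of $\hat S$. By (1) and Lemma 1,

$$\mathsf{AUC}(\hat h)\ge\mathsf{AUC}(\hat\rho(\hat S))-e\ge\mathsf{AUC}(\rho(\hat S))-e\ge\mathsf{AUC}(\rho(S_h))-2e .$$

Since $\mathsf{AUC}(\rho(S_h))=\mathsf{AUC}_Q(g)$, inequality (6) finishes the proof. ∎

### A.5 Proof of Corollary 2

Attacked scores are $1$-Lipschitz in $h$ for the sup norm. A finite cover of $\mathcal H_k$ and the bounded differences inequality therefore give uniform convergence of the empirical objective, at a distribution-free rate for each $k$. By Theorem 3, it suffices to show that continuous scorers approach $L^*$.

By rounding, it is enough to approximate a scorer $h=t_0+\sum_{j=1}^rt_j\mathbf 1_{A_j}$ with nested sets $A_j$ and $t_1,\dots,t_r>0$. For each $j$, choose compact sets

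$$D_j^+\subseteq\{x:U(x)\subseteq A_j\},\qquad D_j^-\subseteq\{x:U(x)\cap A_j=\emptyset\}$$

that omit at most $\delta$ of the respective $P^\pm$-mass. Their closed $\epsilon$-neighborhoods are disjoint and compact. So some continuous $f_j$ with values in $[0,1]$ equals $1$ on the first and $0$ on the second.

Let $f=t_0+\sum_jt_jf_j$. Then $\underline f(X^+)\ge\underline h(X^+)$ and $\overline f(X^-)\le\overline h(X^-)$, except with probability at most $2r\delta$. The loss is bounded on the range of these scores, so $L(f)\le L(h)+O(\delta)$. ∎

### A.6 Proof of Theorem 4

Note that $\mathsf{AUC}^*-\tau/2=\Pr(C^+>C^-)$.

**No minimizing sequence does worse.** Let $L(h_n)\to L^*$. By Theorem 2, or by (6) for $L_{\rm sq}$, the area of $\operatorname{conv}K(h_n)\subseteq K^*$ tends to the area of $K^*$.

Fix $c\in(0,1)$ that is not an atom of $C^\pm$. By Lemma 2(i), the point

$$p_c=\big(\Pr(C^->c),\Pr(C^+>c)\big)$$

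is the unique minimizer of $cu+(1-c)(1-v)$ over $(u,v)\in K^*$. The infimum of this functional over $K(h_n)$ converges to its value at $p_c$. Otherwise, infinitely many of the hulls would miss a fixed cap of $K^*$ with positive area. By compactness and uniqueness, there are points of $K(h_n)$ converging to $p_c$.

An ROC region contains the rectangle below and to the right of each of its points. For non-atoms $c_1,\dots,c_k$, the union of the rectangles at the points $p_{c_j}$ has area $\Pr(\exists j:C^-\le c_j<C^+)$. This area is therefore a lower bound on $\liminf_n\mathsf{AUC}(h_n)$. As the $c_j$ become dense, it increases to $\Pr(C^+>C^-)$.

**Some minimizing sequence does this badly.** By Theorem 2(b), or by A.4 for $L_{\rm sq}$, scorers $f=\gamma\circ h^*$ with nondecreasing $\gamma$ approach $L^*$. By continuity, we may round $\gamma$ to finitely many values. Lemma 2(iii) gives

$$\Pr(S_f^+>S_f^-)\le\Pr(C^+>C^-).$$

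We perturb $f$ so that the attacker wins all ties.

For any nonempty $E\subseteq\mathbb R^d$, the set $\{x:\operatorname{dist}(x,E)=\epsilon\}$ is Lebesgue null. Indeed, the gradient of a Lipschitz function vanishes almost everywhere on a level set, whereas this distance decreases at unit speed toward a nearest point of $\overline E$.

Apply this to the finitely many level sets of $f$. For almost every $x$, the maximum and minimum of $f$ on $U(x)$ are then attained in the interior of the ball. They are therefore attained at a local maximum and a local minimum of $f$, respectively.

Define a Borel function $\xi$ as follows.

- On the open set where $f$ is locally constant, put $\xi=1$ at rational points and $\xi=-1$ elsewhere.
- At the remaining local maxima put $\xi=1$, and at the remaining local minima put $\xi=-1$.
- At all other points put $\xi=0$.

For every $t>0$, the attacked scores of $f+t\xi$ are almost surely $(S_f^+-t,\ S_f^-+t)$. Hence

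$$\mathsf{AUC}(f+t\xi)\le\Pr(S_f^+>S_f^-)\le\Pr(C^+>C^-).$$

Since $L(f+t\xi)\to L(f)$ as $t\downarrow0$, these scorers supply the required sequence. ∎

### A.7 Proof of Proposition 1

**Ties counted as one half.** Let the dataset have $n^+$ positives and $n^-$ negatives. Join a positive and a negative when their balls intersect, as in Bhagoji et al. (2019).

For any set $A$, the examples counted by $F(A)$ or $N(A)$ form a vertex cover of this bipartite graph. Conversely, given a cover, let $A$ be the union of the balls of the positives outside it. Then only examples in the cover are counted. So $R_c^*$ is the value of a minimum-weight bipartite vertex cover, which one minimum cut computes.

The polygon $K^*$ has its vertices on a grid of $(n^-+1)(n^++1)$ points. Its edges thus have $O(n^+n^-)$ possible slopes. Computing $R_c^*$ for these slopes determines $K^*$ and its area.

**Ties counted as errors.** This is a scheduling problem in which each positive must wait for its neighboring negatives. We adapt the reduction of Lawler (1978) from minimum linear arrangement, which is NP-hard (Garey et al., 1976).

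Take a graph on $[k]$ with edge set $E$ and degrees $d_v$, and put $\epsilon=1$. Let $e_v$ be the standard basis vectors of $\mathbb R^k$. Create:

- one negative at $3e_v$ for each vertex $v$;
- two positives at $\frac32(e_u+e_v)$ for each edge $uv$;
- $k-d_v$ positives at $\frac32e_v$ for each vertex $v$.

The ball of a positive with support $I$ meets the ball of negative $v$ exactly when $v\in I$.

Given $h$, let $\pi(v)\in[k]$ rank the negatives by decreasing $\overline h$, breaking ties arbitrarily. A positive with support $I$ has attacked score at most that of each negative in $I$. It therefore fails to strictly outrank at least $\max_{v\in I}\pi(v)$ negatives.

Conversely, given $\pi$, set $h=-\pi(v)$ on the ball of negative $v$ and $h=0$ elsewhere. These balls are disjoint, and this scorer attains the stated count for every positive. The minimum number of pairs that are not strictly ordered correctly is thus

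$$\min_\pi\Big\{2\sum_{uv\in E}\max(\pi(u),\pi(v))+\sum_v(k-d_v)\pi(v)\Big\}=\frac{k^2(k+1)}2+\min_\pi\sum_{uv\in E}|\pi(u)-\pi(v)| .$$

The last term is the minimum linear arrangement value. ∎
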